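# Higher-order topological asymptotics for a small clamped region on the curved boundary of an elastic body

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the displacement of a linearly elastic body when a region of size $\varepsilon$ of its traction-free boundary is clamped. Bonnetier, Brito-Pacheco, Dapogny and Estevez obtained the leading term formally, for a disk on a flat part of the boundary of an isotropic body. In three dimensions, we prove an expansion to all orders for curved boundaries, anisotropic and inhomogeneous materials, and arbitrary compact clamped sets. The remainders are uniform with respect to the clamped set and proportional to its capacity. For homogeneous materials, we calculate the contribution of curvature to the terms of orders $\varepsilon^2|\log\varepsilon|$ and $\varepsilon^2$. For a disk on an isotropic body, this gives an explicit formula with error $O(\varepsilon^3|\log\varepsilon|)$. Its logarithmic term, unlike that of the conductivity equation, is not determined by the mean curvature. In two dimensions, we sum all the powers of $1/|\log\varepsilon|$, for an arbitrary anisotropy.

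## 1. Introduction

The stiffness of a mechanical part depends strongly on where it is held. A natural way to optimize the placement of its supports is to test the effect of clamping a small region $\omega_\varepsilon$ around each point $x_0$ of its free boundary. The leading variation of the objective function is its topological derivative. In computations, $\varepsilon$ is finite and the boundary is curved, so the next terms are also of interest.

This strategy is developed by Bonnetier, Brito-Pacheco, Dapogny and Estevez in [2]. For a surface disk of radius $\varepsilon$ on a 3d isotropic body, their Theorem 6.1 relates the perturbed and background displacements by
$$u_\varepsilon(x)=u_0(x)-\varepsilon N(x,x_0)Mu_0(x_0)+o(\varepsilon),\tag{1.1}$$
where $N$ is the Green's function and $M$ is a polarization tensor. In 2d, the remainder is $o(1/|\log\varepsilon|)$. The derivation is formal: it supposes that the boundary is flat near $x_0$ and that an integral operator is invertible. The tensor $M$ is evaluated numerically.

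Much more is known for scalar equations. The leading term is justified in [3], and Robin perturbations are treated in [4]. In the narrow escape problem, a logarithmic correction proportional to the mean curvature was found in [16]. Nursultanov, Tzou and Tzou [15] proved a three-term expansion for disks and ellipses, and Lindsay et al. [8] recently treated general patches by matched asymptotics.

In elasticity, Lobo and Pérez [9] analyzed the leading effect of small clamped regions on a planar face. Argatov [1] derived higher-order corrections for a frictionless punch, also on a planar face. Point loads on a sphere are studied in [17], and the symbol of the isotropic Dirichlet-to-Neumann map is described recursively in [18]. The stiffnesses of a circular punch bonded to an isotropic half-space, which are the entries of $M$, go back to Mossakovskii [12] and Ufliand [20]. Expansions in powers and logarithms are also familiar from the general theory of singularly perturbed domains [10]. We have not found, however, an elastic counterpart of the three-term formulas of [8, 15] on a general curved surface.

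The present article supplies one, and it improves (1.1) in the following ways.

- Theorem 3.1 is an expansion to all orders, for any smooth Hooke's tensor, any smooth boundary and any compact shape of the clamped region, with remainders that are uniform in this shape.
- Propositions 4.1 and 4.2 give the curvature terms. For an isotropic material, the first correction replaces $\varepsilon M$ in (1.1) by $\varepsilon M-\varepsilon^2|\log\varepsilon|MKM$, where $K$ is given in closed form by (4.6).
- Theorem 5.1 deals with the disk. Its error is $O(\varepsilon^3|\log\varepsilon|)$, and all its local coefficients are explicit.
- Theorem 7.1 reduces the 2d error to $O(\varepsilon/|\log\varepsilon|)$.

As in [15], we regard the boundary Green's function as the kernel of a pseudodifferential operator. We identify its second symbol by a Hadamard-type variation of the energy, which avoids solving a matrix Riccati equation. The reduction of the bonded disk to a one-dimensional Hilbert problem by the Radon transform is an idea of Willis [21].

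Section 2 fixes the setting and reduces the problem to an integral equation. The complete expansion is proved in Section 3, and the curvature terms are calculated in Section 4. Section 5 is devoted to the disk, Section 6 to objective functions, and Section 7 to the 2d case. Section 8 lists what remains open.

## 2. Setting of the problem and preliminaries

### 2.1. The background and perturbed problems

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a smooth, bounded and connected domain. We write $\partial\Omega=\overline{\Gamma_D}\cup\overline{\Gamma_N}\cup\overline\Gamma$, where the three regions are open and disjoint and $\Gamma_D\ne\emptyset$. The Hooke's tensor $A$ is smooth on $\overline\Omega$, has the usual symmetries, and is positive definite on symmetric matrices. Given smooth loads $f$ and $g$, we set
$$\mathfrak a(u,v)=\int_\Omega A\nabla u:\nabla v\,dx,\qquad \mathcal L(v)=\int_\Omega f\cdot v\,dx+\int_{\Gamma_N}g\cdot v\,ds .$$
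By Korn's inequality, $\mathfrak a$ is coercive on $V=\{v\in H^1(\Omega)^d:\ v=0\text{ on }\Gamma_D\}$. The background displacement $u_0\in V$ solves $\mathfrak a(u_0,\cdot)=\mathcal L$ on $V$. It is smooth near every point of $\Gamma$.

**Notation.**

- The point $x_0\in\Gamma$ is the origin. Near it, $\Omega=\{x_d<h(x')\}$ with $h(0)=0$ and $\nabla h(0)=0$. We set $X(y)=(y,h(y))$ and $A_0=A(0)$.
- If $d=3$, the axes are principal directions, so that $h=h_2+O(|y|^3)$ with $h_2(y)=-\frac12(\kappa_1y_1^2+\kappa_2y_2^2)$. The unit ball has $\kappa_1=\kappa_2=1$. The index $\alpha$ ranges over $\{1,2\}$.
- For a field $v$, we set $v^\varepsilon(z)=v(X(\varepsilon z))$, and $\nabla'v(0)$ is the Jacobian matrix of $v\circ X$ at $0$.
- $\ell_\varepsilon=|\log\varepsilon|$, and $\mathbb D_r$ is the ball of $\mathbb R^{d-1}$ with center $0$ and radius $r$.
- $\widehat\varphi(\xi)=\int e^{-iz\cdot\xi}\varphi(z)\,dz$ and $\langle\varphi\rangle=\widehat\varphi(0)$. Dot products are bilinear.
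- If $d=3$, we write $\xi=\rho\tau$, with $\tau=(\cos\theta,\sin\theta)$ and $\tau^\perp=(-\sin\theta,\cos\theta)$. These are also regarded as vectors of $\mathbb R^3$.

Let $\omega\subset\overline{\mathbb D_1}$ be compact. We denote by $\mathcal H(\omega)$ the space of elements of $H^{-1/2}(\mathbb R^{d-1})^d$ supported in $\omega$, by $\|\cdot\|$ its norm, and we set $\mathcal H=\mathcal H(\overline{\mathbb D_1})$. The fields clamped on $\omega_\varepsilon=X(\varepsilon\omega)$ form the space
$$V_\varepsilon=\{v\in V:\ \langle\varphi,v^\varepsilon\rangle=0\ \text{ for all }\varphi\in\mathcal H(\omega)\}.$$
If $\omega$ is the closure of a Lipschitz open set, test functions in its interior are dense in $\mathcal H(\omega)$ [11, Th. 3.29], so this is the usual condition $v=0$ on $\omega_\varepsilon$. The perturbed displacement $u_\varepsilon\in V_\varepsilon$ solves $\mathfrak a(u_\varepsilon,\cdot)=\mathcal L$ on $V_\varepsilon$.

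We measure $\omega$ by its capacity,
$$\operatorname{cap}(\omega)=\sup\{|\langle\varphi\rangle|^2:\ \varphi\in\mathcal H(\omega),\ \|\varphi\|\le1\}.$$
Compactly supported $C^1$ functions are multipliers of $H^{-1/2}$. Hence, with $C$ independent of $\omega$,
$$|\langle\varphi,w\rangle|\le C\operatorname{cap}(\omega)^{1/2}\|w\|_{C^1(\mathbb D_2)}\|\varphi\|,\qquad\varphi\in\mathcal H(\omega).\tag{2.1}$$

### 2.2. The traction problem in the lower half-space

Let $H=\{x_d<0\}$, $\xi\ne0$ and $v\in\mathbb C^d$. The system $\operatorname{div}(A_0\nabla U)=0$ has a unique solution $U=e^{i\xi\cdot x'}\mathsf U(x_d)$ that decays exponentially in $H$ and has traction $e^{i\xi\cdot x'}v$ on $\partial H$; see e.g. [19]. We define $\Lambda$ and $G$ by
$$\mathsf U(0)=|\xi|^{-1}\Lambda(\xi)v,\qquad\nabla U(x',0)=e^{i\xi\cdot x'}G(\xi)v.$$
Both are smooth and positively homogeneous of degree $0$, and $\Lambda(-\xi)=\overline{\Lambda(\xi)}$. An integration by parts gives
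$$|\xi|^{-1}\Lambda v\cdot\bar v=\int_{-\infty}^0A_0\nabla U:\overline{\nabla U}\,dx_d,$$
so $\Lambda$ is Hermitian and positive definite.

For an isotropic 3d material with shear modulus $\mu$ and Poisson's ratio $\nu\in(-1,\frac12)$, the Fourier transform of the Boussinesq–Cerruti kernel [2, Rem. 6.1] gives
$$\mu\Lambda=a(\tau\otimes\tau+e_3\otimes e_3)+\tau^\perp\otimes\tau^\perp+ib(e_3\otimes\tau-\tau\otimes e_3),\qquad a=1-\nu,\quad b=\tfrac12-\nu.\tag{2.2}$$

**Lemma 2.1.** *The symmetric form*
$$T_0(\varphi,\psi)=(2\pi)^{1-d}\int\Lambda\widehat\varphi\cdot\overline{\widehat\psi}\ \frac{d\xi}{|\xi|}$$
*is bounded and coercive on $\mathcal H$ if $d=3$, and on $\{\varphi\in\mathcal H:\langle\varphi\rangle=0\}$ if $d=2$.*

*Proof.* Coercivity follows from $\Lambda\ge c\,\mathrm I$ and $|\xi|^{-1}\ge(1+|\xi|^2)^{-1/2}$. For boundedness, only $|\xi|\le1$ matters. There, $|\widehat\varphi|+|\nabla\widehat\varphi|\le C\|\varphi\|$, because $\varphi$ is supported in $\overline{\mathbb D_1}$. ∎

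In particular, the operator whose invertibility is assumed in [2, Rem. 6.2] is invertible.

For $d=3$ and $F\in\mathbb R^3$, we define the equilibrium density $\Phi F\in\mathcal H(\omega)$ and the polarization tensor $M$ by
$$T_0(\Phi F,\psi)=F\cdot\langle\psi\rangle\quad\text{for all }\psi\in\mathcal H(\omega),\qquad MF=\langle\Phi F\rangle.\tag{2.3}$$
The matrix $M$ is symmetric, and $MF\cdot F=\sup_\psi(F\cdot\langle\psi\rangle)^2/T_0(\psi,\psi)$ is comparable to $\operatorname{cap}(\omega)|F|^2$.

### 2.3. The singularity of the background Green's function

Let $N(x,y)F$ be the displacement at $x$ caused by a force $F$ at $y$ in the background problem. Then $N(x,y)^T=N(y,x)$. We use two classical facts.

**(F1)** Consider a uniquely solvable pure traction problem for the elasticity system, possibly with a zeroth-order term, with smooth coefficients in a smooth domain. The map from tractions to boundary displacements is a classical pseudodifferential operator of order $-1$. Its principal symbol is that of the half-space problem with frozen coefficients. See [5] and [6, §20.1] for general elliptic systems, and [14] for elasticity.

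**(F2)** Consider a classical operator on $\mathbb R^{d-1}$ with symbol $\sigma\sim\sum_{k\ge0}\sigma_k$, where $\sigma_k(y,\xi)$ has degree $-1-k$ in $\xi$. Its kernel is $\sum_{k\le n}N_k(y,y-y')$, plus a remainder of any prescribed class $C^m$ if $n$ is large. Here
$$N_k(y,z)=\Xi_k(y,z)-\Pi_k(y,z)\log|z|,$$
where $\Xi_k$ is smooth for $z\neq0$ and positively homogeneous of degree $k+2-d$ in $z$, and $\Pi_k$ is a homogeneous polynomial in $z$ of that degree with smooth coefficients (zero if the degree is negative). The Fourier transform of $N_k(y,\cdot)$ equals $\sigma_k(y,\cdot)$ away from $0$. Conversely, any such kernel, once localized, maps $H^{-1/2}$ to $H^{1/2}$. Its norm is controlled by finitely many derivatives of $\Xi_k$ and $\Pi_k$ on $|z|=1$. See [7, §7.1].

**Proposition 2.1.** *Near $y=y'=0$, the function $N(X(y),X(y'))$ is the kernel, with respect to $dy'$, of a symmetric classical operator of order $-1$, with $\sigma_0(0,\xi)=\Lambda(\xi)/|\xi|$.*

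*Proof.* Fix a nonzero, nonnegative $\eta\in C_c^\infty(\Omega)$. The pure traction problem for $-\operatorname{div}(A\nabla\,\cdot)+\eta$ is coercive, so (F1) applies to it.

Take a traction supported in a small compact neighborhood $\mathcal O$ of $0$ in $\Gamma$. Let $v$ and $\widetilde v$ be the corresponding solutions of the background and auxiliary problems. Let $\chi$ be a cut-off function equal to $1$ near $\mathcal O$ and to $0$ near $\overline{\Gamma_D}\cup\operatorname{supp}\eta$.

Then $v-\chi\widetilde v\in V$ solves the background problem with data involving only the values of $\widetilde v$ near $\operatorname{supp}\nabla\chi$. By local elliptic regularity, every $C^m$ norm of these data is bounded by any Sobolev norm of the traction. The same then holds for $v-\widetilde v$ near $\mathcal O$. The two kernels therefore differ by a smooth function. Passing from $ds$ to $dy'$ only introduces a smooth factor equal to $1$ at $0$. ∎

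From now on, $\sigma_k$ and $N_k$ refer to this operator. We fix the additive constant in $N_{d-2}$ so that the remainder in (F2) vanishes at $y=y'=0$. We let $R$ be the symmetric part of the mean of $N_{d-2}(0,\cdot)$ over $|z|=1$. If $d=3$, we also set $K=\Pi_1(0)$. Thus, for $F\in\mathbb R^3$ and some constant $c_F$,
$$\frac1{2\pi}\int_0^{2\pi}N(0,X(r\tau))F\cdot F\,d\theta=\frac{c_F}{r}+|\log r|\,KF\cdot F+RF\cdot F+o(1)\quad\text{as }r\to0.\tag{2.4}$$
The matrix $R$ is the regular part of the Green's function. It depends on the whole body, but not on $\omega$.

### 2.4. Reduction to an integral equation

For a density $\varphi$, let $S_\varepsilon\varphi\in V$ solve $\mathfrak a(S_\varepsilon\varphi,v)=\langle\varphi,v^\varepsilon\rangle$ for all $v\in V$. The symmetric form
$$\mathfrak b_\varepsilon(\varphi,\psi)=\mathfrak a(S_\varepsilon\varphi,S_\varepsilon\psi)=\langle\psi,(S_\varepsilon\varphi)^\varepsilon\rangle$$
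has kernel $N(X(\varepsilon z),X(\varepsilon z'))$. We shall see that it is coercive on $\mathcal H$ for small $\varepsilon$. For fields $u,w$ that are smooth near $0$, we may then define $\varphi_\varepsilon[u]\in\mathcal H(\omega)$ and $\mathcal E_\varepsilon$ by
$$\mathfrak b_\varepsilon(\varphi_\varepsilon[u],\psi)=\langle\psi,u^\varepsilon\rangle\quad\text{for all }\psi\in\mathcal H(\omega),\qquad\mathcal E_\varepsilon(u,w)=\langle\varphi_\varepsilon[u],w^\varepsilon\rangle.$$
The form $\mathcal E_\varepsilon$ is symmetric, and
$$\mathcal E_\varepsilon(u,u)=\max_{\varphi\in\mathcal H(\omega)}\big(2\langle\varphi,u^\varepsilon\rangle-\mathfrak b_\varepsilon(\varphi,\varphi)\big).\tag{2.5}$$
This quantity depends on $\varepsilon$ and $\omega$ only through the set $\omega_\varepsilon$, and it increases with that set.

**Lemma 2.2.** *If $\mathfrak b_\varepsilon$ is coercive, then $u_\varepsilon=u_0-S_\varepsilon\varphi_\varepsilon[u_0]$. Consequently, for $x\in(\Omega\cup\Gamma\cup\Gamma_N)\setminus\{0\}$ and small $\varepsilon$,*
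$$u_{\varepsilon,i}(x)=u_{0,i}(x)-\mathcal E_\varepsilon\big(u_0,N(\cdot,x)e_i\big),\qquad\mathcal L(u_\varepsilon)=\mathcal L(u_0)-\mathcal E_\varepsilon(u_0,u_0).\tag{2.6}$$

*Proof.* The field $u_0-S_\varepsilon\varphi_\varepsilon[u_0]$ belongs to $V_\varepsilon$ by the definition of $\varphi_\varepsilon[u_0]$. Moreover, $S_\varepsilon\varphi_\varepsilon[u_0]$ is $\mathfrak a$-orthogonal to $V_\varepsilon$. This proves the first claim. Green's representation of $S_\varepsilon\varphi$ and the identity $\mathcal L=\mathfrak a(u_0,\cdot)$ give (2.6). ∎

It is therefore enough to expand $\mathcal E_\varepsilon$.

## 3. Complete asymptotic expansion of the displacement in three dimensions

**Theorem 3.1.** *Let $d=3$. For every compact $\omega\subset\overline{\mathbb D_1}$, there are symmetric bilinear forms $E_{kl}$, $0\le l<k$, such that for all $n\ge1$ and all fields $u,w$ smooth near $0$,*
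$$\Big|\mathcal E_\varepsilon(u,w)-\sum_{k=1}^n\sum_{l=0}^{k-1}\varepsilon^k\ell_\varepsilon^{\,l}E_{kl}(u,w)\Big|\le C\operatorname{cap}(\omega)\,\varepsilon^{n+1}\ell_\varepsilon^{\,n},\qquad\varepsilon<\varepsilon_0.\tag{3.1}$$
*The constants $C$ and $\varepsilon_0$ are independent of $\omega$, and $C$ depends on $u,w$ only through their $C^{n+1}$ norms near $0$. The form $E_{kl}$ involves only the derivatives at $0$ of $u\circ X$ and $w\circ X$ of order at most $k-l-1$. Moreover,*
$$E_{k,k-1}(u,w)=(-1)^{k-1}M(KM)^{k-1}u(0)\cdot w(0),\tag{3.2}$$
$$E_{20}(u,w)=\langle\Phi u(0),\nabla'w(0)z\rangle+\langle\Phi w(0),\nabla'u(0)z\rangle-T_1(\Phi u(0),\Phi w(0)),\tag{3.3}$$
*where $T_1$ is the form with kernel $N_1(0,z-z')+z\cdot\nabla_yN_0(0,z-z')$.*

*By (2.6), the displacement and the compliance have expansions to all orders. In particular, locally uniformly in $x$,*
$$u_\varepsilon(x)=u_0(x)-N(x,0)\big(\varepsilon M-\varepsilon^2\ell_\varepsilon MKM\big)u_0(0)+O(\varepsilon^2).$$

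*Proof.*

*Step 1: We expand the rescaled kernel.* By (F2) and homogeneity,
$$\varepsilon N(X(\varepsilon z),X(\varepsilon z'))=\sum_k\varepsilon^k\big(N_k+\ell_\varepsilon\Pi_k\big)(\varepsilon z,z-z')+\varepsilon\,r(\varepsilon z,\varepsilon z').$$
The sum is finite, $\Pi_0=0$, and $r$ is as smooth as we wish, with $r(0,0)=0$.

Apply Taylor's formula to $r$, and to $N_k$ and $\Pi_k$ in their first argument. After division by the appropriate power of $\varepsilon$, the Taylor remainders are kernels of the same types, with derivatives bounded uniformly in $\varepsilon$. The last part of (F2) then gives, in the norm of bilinear forms on $\mathcal H$,
$$\varepsilon\mathfrak b_\varepsilon=T_0+\sum_{k=1}^{n-1}\varepsilon^k(T_k+\ell_\varepsilon P_k)+O(\varepsilon^n\ell_\varepsilon).\tag{3.4}$$
Here $T_1$ is as in the statement and $P_1(\varphi,\psi)=K\langle\varphi\rangle\cdot\langle\psi\rangle$. All the coefficients are symmetric, since $\mathfrak b_\varepsilon$ is.

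*Step 2: We invert this expansion.* By Lemma 2.1, $\varepsilon\mathfrak b_\varepsilon$ is coercive on $\mathcal H$ for small $\varepsilon$. We now regard the forms as operators from $\mathcal H(\omega)$ to its dual. Restriction to a subspace preserves upper bounds and coercivity constants, so the estimates below are uniform in $\omega$.

Put $Z_\varepsilon=\varepsilon\mathfrak b_\varepsilon-T_0=O(\varepsilon\ell_\varepsilon)$. The Neumann series gives
$$(\varepsilon\mathfrak b_\varepsilon)^{-1}=\sum_{m=0}^{n-1}(-T_0^{-1}Z_\varepsilon)^mT_0^{-1}+O(\varepsilon^n\ell_\varepsilon^{\,n}).\tag{3.5}$$

*Step 3: We collect the terms.* We have $\mathcal E_\varepsilon(u,w)=\varepsilon\langle(\varepsilon\mathfrak b_\varepsilon)^{-1}u^\varepsilon,w^\varepsilon\rangle$. Insert (3.4), (3.5), and the Taylor expansions of $u^\varepsilon$ and $w^\varepsilon$, whose remainders are $O(\varepsilon^n)$ in $C^1(\mathbb D_2)$.

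By (2.1), each of the two fields contributes a factor $\operatorname{cap}(\omega)^{1/2}$ to every estimate. Each factor $\ell_\varepsilon$ comes with at least one factor $\varepsilon$, and so does each derivative of $u$ or $w$. This proves (3.1) and the claim about derivatives.

The terms with $l=k-1$ involve only $P_1$, $u(0)$ and $w(0)$. Since $T_0^{-1}P_1\Phi F=\Phi KMF$, they are given by (3.2). The three terms of order exactly $\varepsilon^2$ give (3.3). ∎

For later use, we record that (3.5) also yields
$$\varphi_\varepsilon[u]=\varepsilon\Phi u(0)+O(\varepsilon^2\ell_\varepsilon)\quad\text{in }\mathcal H.\tag{3.6}$$

## 4. Calculation of the curvature terms

In this section $d=3$ and $\nabla A(0)=0$, as is the case for a homogeneous material. We calculate $K$ and $T_1$.

### 4.1. A formula for anisotropic materials

Split a $3\times3$ matrix as $Z=Z'+Z''$, where $Z''=(Ze_3)\otimes e_3$. We introduce the Hermitian form
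$$\mathfrak q(Z,\widetilde Z)=A_0Z'':\overline{\widetilde Z''}-A_0Z':\overline{\widetilde Z'},\qquad\mathfrak q(Z)=\mathfrak q(Z,Z).$$
For a smooth function $v:\mathbb R^2\setminus\{0\}\to\mathbb C^3$, possibly constant, we set
$$\mathcal B[v]=-\frac1{8\pi^2}\sum_\alpha\kappa_\alpha\,\mathfrak q\big(\partial_{\xi_\alpha}(Gv)\big).$$
We denote by $J_0$ the Bessel function of order $0$.

**Proposition 4.1.** *For all $F\in\mathbb R^3$ and $\varphi\in\mathcal H$,*
$$KF\cdot F=\int_0^{2\pi}\mathcal B[F](\tau)\,d\theta,\qquad T_1(\varphi,\varphi)=R\langle\varphi\rangle\cdot\langle\varphi\rangle+\int_{\mathbb R^2}\Big(\mathcal B[\widehat\varphi]-J_0(|\xi|)\,\mathcal B[\langle\varphi\rangle]\Big)d\xi.\tag{4.1}$$

*Proof.*

*Step 1: We express $K$ and $T_1$ through the symbol.* Consider the distribution
$$I(z)=\frac1{4\pi^2}\int\sigma_1(0,\xi)\big(e^{iz\cdot\xi}-J_0(|\xi|)\big)\,d\xi.$$
The Fourier transforms of $I$ and $N_1(0,\cdot)$ agree away from $0$, so their difference is a polynomial. Both change by an additive constant under dilations, so this polynomial is constant.

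Frullani's formula gives $\int_0^\infty(J_0(r\rho)-J_0(\rho))\,d\rho/\rho=-\log r$. Hence the mean of $I$ over $|z|=r$ is
$$-\frac{\log r}{4\pi^2}\int_0^{2\pi}\sigma_1(0,\tau)\,d\theta.$$
This identifies $K$, and it shows that the symmetric part of $N_1(0,\cdot)-I$ is $R$. By Plancherel's identity, (4.1) holds with $\mathcal B$ replaced by
$$\mathcal A[v]=\frac1{4\pi^2}\Big(\operatorname{Re}\big(\sigma_1(0,\xi)v\cdot\bar v\big)+\operatorname{Im}\sum_\alpha\partial_{y_\alpha}\sigma_0(0,\xi)v\cdot\overline{\partial_\alpha v}\Big).$$
The integral converges absolutely, since $\widehat\varphi$ is smooth and $\varphi,z_\alpha\varphi\in H^{-1/2}$. It remains to prove that $\mathcal A=\mathcal B$.

*Step 2: We record a conservation law.* If $\operatorname{div}(A_0\nabla U)=0$, then
$$2\operatorname{Re}\sum_{i=1}^3\partial_i\big((A_0\nabla U)e_i\cdot\overline{\partial_3U}\big)=\partial_3\big(A_0\nabla U:\overline{\nabla U}\big).$$
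Moving the term $i=3$ to the right-hand side, we obtain
$$2\operatorname{Re}\sum_\alpha\partial_\alpha\big((A_0\nabla U)e_\alpha\cdot\overline{\partial_3U}\big)=-\partial_3\,\mathfrak q(\nabla U).\tag{4.2}$$
For a single decaying mode, the left-hand side vanishes, and so $\mathfrak q(\nabla U)=0$. By polarization,
$$\mathfrak q(G(\xi)v,G(\xi)\widetilde v)=0\qquad\text{for all }v,\widetilde v\in\mathbb C^3.\tag{4.3}$$

*Step 3: We calculate the energy of a test density in two ways.* In this step, fields are complex and the forms are extended as Hermitian forms.

Let $\widehat\varphi\in C_c^\infty(\mathbb R^2\setminus\{0\})^3$, and let $U$ be the half-space solution with traction $\varphi$. It decays rapidly in $\overline H$, together with all its derivatives. Let $\chi\in C_c^\infty(\mathbb R^3)$ have small support and equal $1$ near $0$, and put $\varphi^\sharp=\chi(\varepsilon z,0)\varphi$. The definitions of $S_\varepsilon$ and $\mathfrak b_\varepsilon$ apply to this density. By rapid decay, all the errors due to $\chi$ are $O(\varepsilon^m)$ for every $m$.

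The form $\varepsilon\mathfrak b_\varepsilon$ has symbol $\varepsilon^{-1}\sigma(\varepsilon z,\xi/\varepsilon)$. On the support of $\widehat\varphi$, this equals
$$\sigma_0(0,\xi)+\varepsilon(\sigma_1+z\cdot\nabla_y\sigma_0)(0,\xi)+O\big(\varepsilon^2(1+|z|^2)\big).$$
Therefore
$$\varepsilon\mathfrak b_\varepsilon(\varphi^\sharp,\varphi^\sharp)=T_0(\varphi,\varphi)+\varepsilon\int\mathcal A[\widehat\varphi]\,d\xi+O(\varepsilon^2).\tag{4.4}$$

For the second calculation, use the coordinates $x=(\varepsilon z,\varepsilon z_3+h(\varepsilon z))$, whose Jacobian is $\varepsilon^3$. Define $U_\varepsilon\in V$ by $U_\varepsilon(x)=\varepsilon^{-1}\chi(\varepsilon z,\varepsilon z_3)U(z,z_3)$. Up to cut-off errors,
$$\nabla U_\varepsilon=\varepsilon^{-2}\big(\nabla U-\partial_3U\otimes\nabla h(\varepsilon z)\big).$$
The gradient of a field $v\in V$ in the new coordinates has $L^2$ norm at most $C\varepsilon^{-1/2}\|v\|_{H^1(\Omega)}$. The equation for $U$ thus gives
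$$|\mathfrak a(U_\varepsilon-S_\varepsilon\varphi^\sharp,v)|\le C\varepsilon^{1/2}\|v\|_{H^1(\Omega)}.$$
So $U_\varepsilon-S_\varepsilon\varphi^\sharp$ has energy $O(\varepsilon)$. Expanding this energy and using $\nabla A(0)=0$, we find
$$\begin{aligned}\varepsilon\mathfrak b_\varepsilon(\varphi^\sharp,\varphi^\sharp)&=2\varepsilon\operatorname{Re}\mathfrak a(S_\varepsilon\varphi^\sharp,U_\varepsilon)-\varepsilon\,\mathfrak a(U_\varepsilon,U_\varepsilon)+O(\varepsilon^2)\\&=T_0(\varphi,\varphi)+2\varepsilon\operatorname{Re}\sum_\alpha\int_H\partial_\alpha h_2\,(A_0\nabla U)e_\alpha\cdot\overline{\partial_3U}+O(\varepsilon^2).\end{aligned}$$
By (4.2) and an integration by parts, the coefficient of $\varepsilon$ is $\int_{\partial H}h_2\,\mathfrak q(\nabla U)\,dz$. By Plancherel's identity, this equals $\int\mathcal B[\widehat\varphi]\,d\xi$. Comparing with (4.4), we obtain
$$\int(\mathcal A[v]-\mathcal B[v])\,d\xi=0\qquad\text{for all }v\in C_c^\infty(\mathbb R^2\setminus\{0\})^3.\tag{4.5}$$

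*Step 4: We pass to a pointwise identity.* By (4.3), $\mathfrak q(G\partial_\alpha v)=0$, and the form $\mathfrak q((\partial_\alpha G)\,\cdot,G\,\cdot)$ is skew-Hermitian. Also, $\sigma_0(y,\xi)$ is Hermitian, being the principal symbol of a symmetric operator. Hence
$$\mathcal A[v]-\mathcal B[v]=\mathsf C_0v\cdot\bar v+\operatorname{Im}\sum_\alpha\mathsf C_\alpha v\cdot\overline{\partial_\alpha v},$$
for smooth Hermitian matrices $\mathsf C_0(\xi)$ and $\mathsf C_\alpha(\xi)$. Replacing $v$ by $e^{i\xi_\alpha}v$ in (4.5) shows that $\int\mathsf C_\alpha v\cdot\bar v\,d\xi=0$ for all $v$. Thus $\mathsf C_\alpha=0$, and then (4.5) gives $\mathsf C_0=0$. ∎

### 4.2. The isotropic case

We use the shorthand
$$\Delta(k_1,k_2,k_3)=\frac1{32\pi\mu}\operatorname{diag}\big(k_1\kappa_1+k_2\kappa_2,\ \ k_2\kappa_1+k_1\kappa_2,\ \ k_3(\kappa_1+\kappa_2)\big),$$
and we set $\kappa_\perp=\kappa_1\sin^2\theta+\kappa_2\cos^2\theta$ and $\kappa_\times=(\kappa_2-\kappa_1)\sin\theta\cos\theta$.

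**Proposition 4.2.** *If $A_0$ is isotropic, then*
$$K=\Delta\big(7+2\nu+4\nu^2,\ \ 5-10\nu+12\nu^2,\ \ 4(1-2\nu)^2\big).\tag{4.6}$$
*More generally, write $v=-il\tau-it\tau^\perp+me_3$ and $Y=\nu m-bl$. Then*
$$\begin{aligned}8\pi^2\mu\rho^2\,\mathcal B[v]={}&\kappa_\perp\Big(3|t|^2+4b^2|l+m|^2-2\operatorname{Re}\big(Y\bar l+Y\overline{\partial_\theta t}-t\,\overline{\partial_\theta Y}\big)\Big)\\&-2\kappa_\times\rho\operatorname{Re}\big(Y\overline{\partial_\rho t}-t\,\overline{\partial_\rho Y}\big).\end{aligned}\tag{4.7}$$

*Proof.* Put $D=al+bm$ and $W=bl+am$. The tangential derivatives of a mode are given by (2.2), and its normal derivative then follows from the traction condition. The result is
$$\mu Gv=(D\tau+t\tau^\perp+iWe_3)\otimes\tau+\big(-i(l+W)\tau-it\tau^\perp+(bm-\nu l)e_3\big)\otimes e_3.$$

Take a second frequency $\widetilde\xi$, with polar angle $\widetilde\theta=\theta-\gamma$, and a second vector $\widetilde v$. Denote by $l',t',m',D',W',Y'$ the complex conjugates of the corresponding coordinates. Since $\tau\cdot\widetilde\tau=\cos\gamma$ and $\tau\cdot\widetilde\tau^\perp=-\tau^\perp\cdot\widetilde\tau=\sin\gamma$, we get
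$$\begin{aligned}\mu\,\mathfrak q(G(\xi)v,G(\widetilde\xi)\widetilde v)={}&Q_0+(ll'+tt'+lW'+Wl')\cos\gamma+\big((l+W)t'-t(l'+W')\big)\sin\gamma\\&-(DD'+tt')\cos2\gamma-(Dt'-tD')\sin2\gamma,\end{aligned}$$
where $Q_0$ is a form in the coordinates that does not depend on $\gamma$.

By (4.3), this expression vanishes at $\gamma=0$. It therefore equals $\gamma Q_1+\frac12\gamma^2Q_2+O(\gamma^3)$. Using $l+W-2D=Y$, we find
$$Q_1=Yt'-tY',\qquad Q_2=3tt'+4b^2(l+m)(l'+m')-Yl'-lY'.$$

To obtain $-8\pi^2\mu\mathcal B[v]$, take $v=v(\xi)$ and $\widetilde v=v(\widetilde\xi)$, apply $\sum_\alpha\kappa_\alpha\partial_{\xi_\alpha}\partial_{\widetilde\xi_\alpha}$, and set $\widetilde\xi=\xi$. In polar coordinates, the term in $\partial_\rho\partial_{\widetilde\rho}$ contributes nothing. With $\mathbf v=(l,t,m)$, the other terms give
$$\frac{2\kappa_\times}{\rho}\operatorname{Re}Q_1(\mathbf v,\partial_\rho\mathbf v)+\frac{\kappa_\perp}{\rho^2}\big(2\operatorname{Re}Q_1(\mathbf v,\partial_\theta\mathbf v)-Q_2(\mathbf v,\mathbf v)\big).$$
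This is (4.7).

For a constant real vector $F$, we have $l=iF\cdot\tau$, $t=iF\cdot\tau^\perp$, $\partial_\theta l=t$ and $\partial_\theta t=-l$. The right-hand side of (4.7) becomes
$$\kappa_\perp\Big(2(1+\nu)(F\cdot\tau^\perp)^2+(1-2\nu)^2\big((F\cdot\tau)^2+F_3^2\big)\Big).$$
Integration in $\theta$ gives (4.6). ∎

**Remark 4.1.** For the Laplacian, the logarithmic coefficient is $(\kappa_1+\kappa_2)/8\pi$ [15], which vanishes on minimal surfaces. In elasticity, when $\kappa_2=-\kappa_1$,
$$K=\frac{(1+6\nu-4\nu^2)\kappa_1}{16\pi\mu}\operatorname{diag}(1,-1,0).$$
For $\nu\ge0$, the matrix $K$ thus vanishes only where both principal curvatures do.

## 5. An explicit expansion in the case of a surface disk

Let $d=3$ and let the material be homogeneous and isotropic. We set
$$\beta=\frac{\log(3-4\nu)}{2\pi},\qquad\mathcal Dw=\beta\,\big(\partial_1w_3,\ \partial_2w_3,\ -\partial_1w_1-\partial_2w_2\big)(0).$$
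Let $c$ and $s$ be the even and odd parts of the function
$$\rho\longmapsto\frac{\sinh\pi\beta}{\pi\beta}\int_0^1\cos\Big(\rho p+\beta\log\frac{1+p}{1-p}\Big)\,dp.\tag{5.1}$$
With $c_0=\sin\rho/\rho$, $\zeta=\nu s-bc$ and $k_0=4b^2(c+s)^2-2\zeta c$, define
$$\begin{aligned}k_1&=9c_0^2+k_0+8\zeta c_0-2\rho(\zeta c_0'-c_0\zeta'),\\k_2&=3c_0^2+3k_0+8\zeta c_0+2\rho(\zeta c_0'-c_0\zeta'),\\k_3&=16b^2(c+s)^2-8s(\nu c-bs),\end{aligned}$$
where primes now denote derivatives. Finally, let
$$B=\Delta(I_1,I_2,I_3),\qquad I_i=\int_0^\infty\big(k_i(\rho)-k_i(0)J_0(\rho)\big)\frac{d\rho}\rho.$$
The numbers $I_i$ depend only on $\nu$. The integrals converge absolutely, because $c$, $s$, $c_0$ and their derivatives are smooth and square integrable.

**Theorem 5.1.** *Let $\omega_\varepsilon$ be either $X(\overline{\mathbb D_\varepsilon})$ or the closed geodesic disk with center $0$ and radius $\varepsilon$. Then, for $u,w$ smooth near $0$,*
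$$\mathcal E_\varepsilon(u,w)=\Big(\frac1\varepsilon M^{-1}+\ell_\varepsilon K+B+R\Big)^{-1}\big(u(0)+\varepsilon\mathcal Du\big)\cdot\big(w(0)+\varepsilon\mathcal Dw\big)+O(\varepsilon^3\ell_\varepsilon).\tag{5.2}$$
*Here $K$ is given by (4.6), $R$ by (2.4), and $M=\operatorname{diag}(m_t,m_t,m_n)$, with*
$$m_t=\frac{8\mu\log(3-4\nu)}{\log(3-4\nu)+1-2\nu},\qquad m_n=\frac{4\mu\log(3-4\nu)}{1-2\nu}.\tag{5.3}$$
*By (2.6), this determines $u_\varepsilon(x)$ and the compliance up to $O(\varepsilon^3\ell_\varepsilon)$.*

The values (5.3) are the classical ones of [12, 20]. We rederive them because the other terms require the Fourier transforms of the equilibrium densities.

*Proof.*

*Step 1: We solve a one-dimensional Hilbert problem.* Let
$$\mathfrak g(p)=\frac{\sinh\pi\beta}{2\pi\beta}\Big(\frac{1-p}{1+p}\Big)^{i\beta}\mathbf 1_{(-1,1)}(p),\qquad\Theta(\mathsf z)=\Big(\frac{\mathsf z-1}{\mathsf z+1}\Big)^{i\beta}-1.$$
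Then $\widehat{\mathfrak g}=c+s$. The function $\Theta$ is bounded and holomorphic off $[-1,1]$, and
$$\Theta(\mathsf z)=-2i\beta\mathsf z^{-1}-2\beta^2\mathsf z^{-2}+O(\mathsf z^{-3})\quad\text{at infinity}.$$
Its traces $\Theta_\pm$ on $\mathbb R$, from above and below, therefore belong to the Hardy spaces $H^2$, and their spectra lie in $\pm[0,\infty)$. On $(-1,1)$,
$$\Theta_\pm=e^{\mp\pi\beta}\Big(\frac{1-p}{1+p}\Big)^{i\beta}-1.$$
It follows that $\Theta_--\Theta_+=4\pi\beta\mathfrak g$, and so $\Theta(\mathsf z)=-2i\beta\int\mathfrak g(p)(\mathsf z-p)^{-1}dp$. The expansion at infinity gives $\int\mathfrak g=1$ and $\int p\,\mathfrak g=-i\beta$, that is,
$$c(0)=1,\qquad s'(0)=-\beta.\tag{5.4}$$

The inverse Fourier transform of $(a+b\operatorname{sgn}\rho)\widehat{\mathfrak g}$ is $\big((a-b)\Theta_--(a+b)\Theta_+\big)/(4\pi\beta)$. Since $(a+b)/(a-b)=e^{2\pi\beta}$, it equals $b/(2\pi\beta)$ on $(-1,1)$. The even and odd parts of $(a+b\operatorname{sgn}\rho)\widehat{\mathfrak g}$ are
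$$\mathsf e=ac+b\operatorname{sgn}(\rho)s,\qquad\mathsf o=as+b\operatorname{sgn}(\rho)c.$$
Hence, for real $\eta\in C_c^\infty(-1,1)$,
$$\int_{\mathbb R}\mathsf e\,\overline{\widehat\eta}\,d\rho=\frac b\beta\widehat\eta(0),\qquad\int_{\mathbb R}\mathsf o\,\overline{\widehat\eta}\,d\rho=0,\qquad\int_{\mathbb R}c_0\,\overline{\widehat\eta}\,d\rho=\pi\widehat\eta(0).\tag{5.5}$$
The last identity holds because $c_0$ is the transform of $\frac12\mathbf 1_{(-1,1)}$.

*Step 2: We construct the equilibrium densities.* Define real distributions $\phi_1,\phi_2,\phi_3$ by
$$\widehat\phi_\alpha=c_0e_\alpha+\frac{c-c_0}{\rho^2}\xi_\alpha\xi+i\frac s\rho\xi_\alpha e_3,\qquad\widehat\phi_3=ce_3-i\frac s\rho\xi.$$
The functions $c$, $c_0$, $s/\rho$ and $(c-c_0)/\rho^2$ are even, entire, and bounded by $Ce^{|\operatorname{Im}\rho|}$. Moreover, $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$ on $\mathbb C^2$. By the Paley–Wiener–Schwartz theorem, the $\phi_i$ are supported in $\overline{\mathbb D_1}$. They belong to $H^{-1/2}$ because $c,s,c_0\in L^2(\mathbb R)$, and $\langle\phi_i\rangle=e_i$.

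Let $\psi\in C_c^\infty(\mathbb D_1)^3$. Then
$$T_0(\phi_i,\psi)=\frac1{4\pi^2}\int_0^\pi\!\!\int_{\mathbb R}(\Lambda\widehat\phi_i)(\rho\tau)\cdot\overline{\widehat\psi(\rho\tau)}\,d\rho\,d\theta.$$
By (2.2), for $\rho$ of either sign,
$$\mu\Lambda\widehat\phi_\alpha=\tau_\alpha(\mathsf e\,\tau+i\,\mathsf o\,e_3)+\tau_\alpha^\perp c_0\tau^\perp,\qquad\mu\Lambda\widehat\phi_3=\mathsf e\,e_3-i\,\mathsf o\,\tau.$$
The function $\rho\mapsto\widehat\psi(\rho\tau)$ is the Fourier transform of a Radon projection of $\psi$, which lies in $C_c^\infty(-1,1)^3$. So (5.5) applies and gives
$$T_0(\phi_\alpha,\psi)=\frac1{8\mu}\Big(1+\frac b{\pi\beta}\Big)\langle\psi\rangle_\alpha,\qquad T_0(\phi_3,\psi)=\frac b{4\pi\beta\mu}\langle\psi\rangle_3.$$
By density, these identities hold on $\mathcal H$. They prove (5.3), and they show that $\Phi F=\sum_i(MF)_i\phi_i$.

*Step 3: We evaluate $E_{20}$.* The first moments are $\langle z_\alpha\phi_i\rangle=i\partial_\alpha\widehat\phi_i(0)$. By (5.4), the only nonzero ones are $\langle z_\alpha\phi_\alpha\rangle=\beta e_3$ and $\langle z_\alpha\phi_3\rangle=-\beta e_\alpha$. Thus $\langle\phi_i,\nabla'w(0)z\rangle=(\mathcal Dw)_i$.

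The coordinates $(l,t,m)$ of $\widehat\phi_1$, $\widehat\phi_2$ and $\widehat\phi_3$ are, respectively,
$$i(c\cos\theta,-c_0\sin\theta,s\cos\theta),\qquad i(c\sin\theta,c_0\cos\theta,s\sin\theta),\qquad(s,0,c).$$
For $\widehat\phi_3$, the right-hand side of (4.7) is $\kappa_\perp k_3/4$. For $\widehat\phi_1$, it is
$$\kappa_\perp\big(3c_0^2\sin^2\theta+k_0\cos^2\theta+2\zeta c_0\big)+2(\kappa_2-\kappa_1)\rho(\zeta c_0'-c_0\zeta')\sin^2\theta\cos^2\theta,$$
whose integral in $\theta$ is $\frac\pi4(k_1\kappa_1+k_2\kappa_2)$. The case of $\widehat\phi_2$ follows by exchanging the axes.

The cross terms between $\widehat\phi_1$ and $\widehat\phi_2$ are odd in $\theta$. Those between $\widehat\phi_\alpha$ and $\widehat\phi_3$ vanish, since one set of coordinates is imaginary and the other is real. Therefore (4.1) gives $T_1(\phi_i,\phi_j)=(B+R)_{ij}$, and
$$E_{20}(u,w)=Mu(0)\cdot\mathcal Dw+Mw(0)\cdot\mathcal Du-M(B+R)Mu(0)\cdot w(0).\tag{5.6}$$

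*Step 4: We conclude.* The inverse matrix in (5.2) equals
$$\varepsilon M-\varepsilon^2M(\ell_\varepsilon K+B+R)M+\varepsilon^3\ell_\varepsilon^2M(KM)^2+O(\varepsilon^3\ell_\varepsilon).$$
For $X(\overline{\mathbb D_\varepsilon})$, formula (5.2) now follows from (3.1) with $n=3$, (3.2) and (5.6).

The geodesic distance from $0$ to $X(y)$ lies between $|y|$ and $|y|+C|y|^3$. The geodesic disk thus lies between $X(\overline{\mathbb D_{\varepsilon-C\varepsilon^3}})$ and $X(\overline{\mathbb D_\varepsilon})$. The monotonicity of (2.5) gives (5.2) for $u=w$, and polarization gives the general case. ∎

**Remark 5.1.** The same comparison proves (1.1) for the surface disks of [2], provided that the chart defining them has an isometric differential at the origin.

**Remark 5.2.** The terms $\mathcal Du$ and $\mathcal Dw$ have no counterpart for a disk in the scalar theory. They come from the coupling between normal and tangential forces, and they are present even on a flat boundary. Setting $\nu=\frac12$ in the formulas removes this coupling and gives $B=(\frac32-2\log2)K$, with the same constant as in [15, Th. 1.2].

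## 6. Asymptotic expansion of a quantity of interest

Let $j:\mathbb R^d\to\mathbb R$ be smooth, with bounded second derivatives. We consider
$$J(\Gamma_D)=\int_\Omega j(u_0)\,dx,\qquad J(\Gamma_D\cup\omega_\varepsilon)=\int_\Omega j(u_\varepsilon)\,dx.$$
The adjoint state $p_0\in V$ solves $\mathfrak a(p_0,v)=-\int_\Omega j'(u_0)\cdot v\,dx$ for all $v\in V$. It is smooth near $0$.

**Corollary 6.1.** *In the setting of Theorem 3.1, let $v_0=N(\cdot,0)Mu_0(0)$. Then*
$$\begin{aligned}J(\Gamma_D\cup\omega_\varepsilon)={}&J(\Gamma_D)+\varepsilon\,Mu_0(0)\cdot p_0(0)-\varepsilon^2\ell_\varepsilon\,KMu_0(0)\cdot Mp_0(0)\\&+\varepsilon^2\Big(E_{20}(u_0,p_0)+\frac12\int_\Omega j''(u_0)v_0\cdot v_0\,dx\Big)+o(\varepsilon^2).\end{aligned}$$
*For a disk on a homogeneous isotropic body, the coefficients are given by (4.6), (5.3) and (5.6).*

*Proof.* Let $r_\varepsilon=u_\varepsilon-u_0$. Given $\mathsf f$ in the unit ball of $L^2(\Omega)^d$, let $w\in V$ solve the background problem with body force $\mathsf f$ and no surface load. By Lemma 2.2 and reciprocity,
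$$\int_\Omega\mathsf f\cdot r_\varepsilon\,dx=-\langle\varphi_\varepsilon[u_0],w^\varepsilon\rangle,\qquad\int_\Omega\mathsf f\cdot N(\cdot,0)F\,dx=F\cdot w(0).\tag{6.1}$$
Near $0$, $w$ is bounded in $H^2$, so $w\circ X$ is bounded in $H^{3/2}\subset W^{1,4}$. By scaling, $w^\varepsilon-w(0)=O(\varepsilon^{1/2})$ in $W^{1,4}(\mathbb D_2)$. With (3.6) and (6.1), this gives
$$\|r_\varepsilon+\varepsilon v_0\|_{L^2(\Omega)}=O(\varepsilon^{3/2}).$$

Next, $\int_\Omega j'(u_0)\cdot r_\varepsilon\,dx=-\mathfrak a(p_0,r_\varepsilon)=\mathcal E_\varepsilon(u_0,p_0)$. Taylor's formula then reads
$$J(\Gamma_D\cup\omega_\varepsilon)-J(\Gamma_D)=\mathcal E_\varepsilon(u_0,p_0)+\int_\Omega\int_0^1(1-t)\,j''(u_0+tr_\varepsilon)r_\varepsilon\cdot r_\varepsilon\,dt\,dx.$$
Since $r_\varepsilon/\varepsilon\to-v_0$ in $L^2$ and $j''$ is bounded and continuous, the last term is $\frac{\varepsilon^2}2\int_\Omega j''(u_0)v_0\cdot v_0\,dx+o(\varepsilon^2)$. Theorem 3.1 expands the first term. ∎

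## 7. Extension: the two-dimensional case

Let $d=2$ and $\omega=[-1,1]$, with $A$ as general as in Section 2.1. Write $\Lambda(1)=\Lambda_1+i\Lambda_2$, where $\Lambda_1$ is real and symmetric and $\Lambda_2$ is real and antisymmetric. Let $\mathsf J$ be the rotation by $\pi/2$. Since $\Lambda(1)$ is positive definite, there is a unique $\beta\in\mathbb R$ such that
$$\Lambda_1^{-1/2}\Lambda_2\Lambda_1^{-1/2}=-\tanh(\pi\beta)\,\mathsf J.$$
Denoting by $\Psi$ the digamma function, we set
$$c_\beta=\Psi(1)-\operatorname{Re}\Psi(\tfrac12+i\beta)-\log2,\qquad C_\varepsilon=\frac{\ell_\varepsilon+c_\beta}\pi\Lambda_1+R.$$

**Theorem 7.1.** *For $x$ as in Lemma 2.2,*
$$u_\varepsilon(x)=u_0(x)-N(x,0)C_\varepsilon^{-1}u_0(0)+O(\varepsilon/\ell_\varepsilon).$$
*Moreover,*
$$J(\Gamma_D\cup\omega_\varepsilon)=\int_\Omega j\big(u_0-N(\cdot,0)C_\varepsilon^{-1}u_0(0)\big)\,dx+O(\varepsilon).$$

For an isotropic material, $\Lambda_1=\frac{1-\bar\nu}\mu\mathrm I$, where $\bar\nu=\frac\lambda{2(\lambda+\mu)}$ and $\lambda,\mu$ are the Lamé coefficients. The first term of $C_\varepsilon^{-1}$ in powers of $1/\ell_\varepsilon$ then gives the 2d formula of [2, Th. 6.1].

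*Proof.*

*Step 1: We isolate the model kernel.* By Proposition 2.1, (F2) and the symmetry of $N$,
$$N_0(0,z)=-\frac1\pi\Lambda_1\log|z|-\frac12\Lambda_2\operatorname{sgn}z+R.$$
As in Step 1 of the proof of Theorem 3.1, $\mathfrak b_\varepsilon=\mathfrak b_\varepsilon^0+O(\varepsilon\ell_\varepsilon)$ on $\mathcal H$, where $\mathfrak b_\varepsilon^0$ has kernel $\frac{\ell_\varepsilon}\pi\Lambda_1+N_0(0,z-z')$.

Identify $\mathbb R^2$ with $\mathbb C$, so that $\mathsf J$ is multiplication by $i$. Then $\pi\Lambda_1^{-1/2}(N_0(0,z)-R)\Lambda_1^{-1/2}$ is multiplication by
$$k(z)=-\log|z|+\frac{i\pi}2\tanh(\pi\beta)\operatorname{sgn}z.$$

*Step 2: We solve the model equation.* We use the classical density of a bonded punch [13],
$$\mathfrak m(p)=\frac{\cosh\pi\beta}\pi(1-p)^{-\frac12+i\beta}(1+p)^{-\frac12-i\beta},\qquad|p|<1.$$
It lies in $L^{3/2}\subset H^{-1/2}$. By the Plemelj formulas,
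$$\int\frac{\mathfrak m(p)}{\mathsf z-p}\,dp=(\mathsf z-1)^{-\frac12+i\beta}(\mathsf z+1)^{-\frac12-i\beta}.$$
So $\int\mathfrak m=1$, and the principal value of this integral on $(-1,1)$ is $i\pi\tanh(\pi\beta)\mathfrak m$. Hence $(k*\mathfrak m)'=0$ on $(-1,1)$.

We evaluate the continuous function $k*\mathfrak m$ at $z=1$. Differentiation of Euler's Beta integral gives
$$\int\log(1-p)\,\mathfrak m(p)\,dp=\log2+\Psi(\tfrac12+i\beta)-\Psi(1).$$
Since $\operatorname{Im}\Psi(\frac12+i\beta)=\frac\pi2\tanh\pi\beta$, we obtain $k*\mathfrak m=c_\beta$ on $[-1,1]$. Thus $\phi_F=\Lambda_1^{-1/2}\mathfrak m\,\Lambda_1^{1/2}F$ satisfies
$$\langle\phi_F\rangle=F,\qquad\mathfrak b_\varepsilon^0(\phi_F,\psi)=C_\varepsilon F\cdot\langle\psi\rangle\quad\text{for all }\psi\in\mathcal H.\tag{7.1}$$

*Step 3: We estimate the error.* Write $\varphi\in\mathcal H$ as $\phi_F+\varphi^0$, with $\langle\varphi^0\rangle=0$. By (7.1),
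$$\mathfrak b_\varepsilon^0(\varphi,\varphi)=C_\varepsilon F\cdot F+T_0(\varphi^0,\varphi^0).$$
By Lemma 2.1, $\mathfrak b_\varepsilon^0$ is coercive uniformly for small $\varepsilon$, and so is $\mathfrak b_\varepsilon$.

Given a smooth $u$, take $F=C_\varepsilon^{-1}u(0)=O(1/\ell_\varepsilon)$. The residual $\psi\mapsto\langle\psi,u^\varepsilon\rangle-\mathfrak b_\varepsilon(\phi_F,\psi)$ has norm $O(\varepsilon)$. Hence $\varphi_\varepsilon[u]=\phi_F+O(\varepsilon)$, and by (2.5),
$$\mathcal E_\varepsilon(u,u)=2\langle\phi_F,u^\varepsilon\rangle-\mathfrak b_\varepsilon(\phi_F,\phi_F)+O(\varepsilon^2)=C_\varepsilon^{-1}u(0)\cdot u(0)+O(\varepsilon/\ell_\varepsilon).$$
Polarization and (2.6) give the first claim.

For the second claim, take $w$ as in (6.1). Near $0$, $(w\circ X)'$ is bounded in $H^{1/2}$, so its $L^q$ norm is at most $Cq$ for $q\ge2$. Choosing $q=\ell_\varepsilon$ gives
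$$\|w^\varepsilon-w(0)\|_{H^1(-2,2)}\le Cq\,\varepsilon^{1-1/q}\le C'\varepsilon\ell_\varepsilon.$$
Since $\|\varphi_\varepsilon[u_0]\|=O(1/\ell_\varepsilon)$, (6.1) yields
$$\|u_\varepsilon-u_0+N(\cdot,0)C_\varepsilon^{-1}u_0(0)\|_{L^2(\Omega)}=O(\varepsilon).$$
The claim follows, because $u\mapsto\int_\Omega j(u)\,dx$ is Lipschitz on bounded subsets of $L^2$. ∎

## 8. Conclusion and perspectives

We have justified the topological derivative of [2] for clamped regions on curved boundaries, and we have shown that it is the first term of a complete expansion. For a disk on a homogeneous isotropic body, the local coefficients of the next two terms are explicit functions of the elastic constants and the principal curvatures.

Three limitations remain. The matrix $R$ is global and must in general be computed numerically, although it is not needed for the term of order $\varepsilon^2|\log\varepsilon|$. We have no closed form for $M$ for a general shape or anisotropy. Finally, the formulas of Section 4 assume $\nabla A(x_0)=0$; otherwise Theorem 3.1 still holds, but the gradient of $A$ also contributes to $K$ and $T_1$.
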